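# Blind Spectrum Selection under Oblivious Interference: The Exact Blocking Budget That UCB1 Tolerates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a secondary user who learns channels with the SL(K) policy while other transmitters block them on a schedule fixed in advance. Rewards are nonnegative and light-tailed, with an atom at zero, and the channels open to the user have distinct means. The schedule may depend on the reward laws, and a slot is charged once however many of these channels it blocks. For SL(1), which is UCB1, we find the exact tolerable budget. If asymptotically at most $\kappa\sqrt{2T\ln\ln T}$ of the first $T$ slots are charged, with $\kappa$ below an explicit constant $\kappa^*$, then the number of wrong plays is almost surely logarithmic. At $\kappa=\kappa^*$, a deterministic schedule hides the best channel forever with probability arbitrarily close to one. The construction extends to every rank $K$ for which a worse channel is open. The matching guarantee is proved for $K=1$.

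**Keywords:** *Cognitive radio, multi-armed bandit, UCB1, observation-free attack, law of the iterated logarithm.*

## 1. Introduction

A cognitive radio that finds a channel busy often cannot tell who occupies it. When secondary users have different priorities, the exploration of one user therefore corrupts the statistics of the users below it. A basic design question is how much of this interference a standard learning policy can absorb.

Auer *et al.* [2] introduced UCB1, and Gai and Krishnamachari [3] extended it to the policy SL(K), which learns the $K$-th best channel. Chen *et al.* [1] placed best-effort users running SL(K) behind real-time users in each slot. They bound the expected number of intrusions by $O(\ln T)$, replace the intrusions by a shift $(a\ln T+b)/T$ of the mean rewards, and argue that the regret stays logarithmic. This replacement ignores the timing of the intrusions. Timing can matter, because SL(K) samples an apparently poor channel only $O(\ln T)$ times.

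Indeed, Jun *et al.* [4] showed that an attacker who observes a UCB learner can control it at cost $O(\ln T)$. Zuo [5] showed that the optimal cost with unbounded corruptions is $\sqrt{\ln T}$, up to $\ln\ln T$ factors. Rangi *et al.* [6] showed that logarithmic cost is necessary with bounded rewards. Closest to our setting, Xu *et al.* [7] gave an attack that observes nothing, but it corrupts an initial block whose length is chosen for the horizon. Lykouris *et al.* [8] and Gupta *et al.* [9] obtained robustness by changing the algorithm. Almost-sure regret without interference was studied in [10, 11].

The interferers of [1] neither observe the user nor know a horizon. To our knowledge, no superlogarithmic lower bound on the cost of defeating UCB1 was known for such interferers. We show that the cost is exactly $\kappa^*\sqrt{2T\ln\ln T}$ blocked slots, where

$$\kappa^*=\min_{b}\ \frac{2\sigma_b}{\theta_b\,(1-e^{-\theta_b^2/4})}.$$

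Here $b$ ranges over the suboptimal channels open to the user, and $\theta_b$ and $\sigma_b$ are the mean and standard deviation of the reward, under the assumptions of Section 2. For the rank-one user, the logarithmic allowance of [1] can thus be raised to any rate below this one, and no further. Our logarithmic guarantee is almost sure. In expectation, we prove that the same threshold separates sublinear from linear regret.

Section 2 gives the model and Section 3 the results. Section 4 evaluates the threshold on the network of [1], and Section 5 concludes. The two theorems are proved in the Appendix.

## 2. System Model and Problem Formulation

There are $C$ independent channels. The rewards of channel $i$ are i.i.d. and nonnegative, with mean $\theta_i>0$ and standard deviation $\sigma_i$. We assume that they equal zero with positive probability and have a finite exponential moment. This covers Bernoulli rewards and the reward $W_i\gamma_i$ of [1], where $W_i$ is a Bernoulli availability and $\gamma_i$ is an exponential SNR.

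A *schedule* is a deterministic set of blocked (channel, slot) pairs. Playing a blocked channel returns zero, and the user is not told why. There are two kinds of channels.

- Channels $1,\dots,F$ are *free*, with $F\ge2$ and $\theta_1>\dots>\theta_F$.
- The remaining channels, if any, are *reserved* for higher-priority users. Each is unblocked in only $O(\ln t)$ of the first $t$ slots.

The user does not know which channels are reserved. Let $J$ be the set of slots in which at least one free channel is blocked. The *rate* of the schedule is

$$\kappa=\limsup_{t\to\infty}\frac{B(t)}{\varphi(t)},\qquad B(t)=|J\cap[1,t]|,\qquad \varphi(t)=\sqrt{2t\ln\ln t}.\tag{1}$$

Let $n_i(t)$ and $S_i(t)$ be the number of plays and the total observed reward of channel $i$ before slot $t$. Its upper and lower indices are

$$U_i(t)=\frac{S_i(t)}{n_i(t)}+\sqrt{\frac{2\ln t}{n_i(t)}},\qquad \underline U_i(t)=\frac{S_i(t)}{n_i(t)}-\sqrt{\frac{2\ln t}{n_i(t)}}.$$

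**Algorithm 1: SL(K) [3]**

> Play every channel once. In each later slot $t$:
>
> Step 1: Select the $K$ channels with the largest $U_i(t)$.
>
> Step 2: Among them, play the one with the smallest $\underline U_i(t)$.
>
> Ties are broken by a fixed rule.

As in Theorem 1 of [1], we count wrong plays. The *regret* $R_K(T)$ is the number of slots up to $T$ in which SL(K) does not play channel $K$.

We will use the counting argument of [3]. Suppose that among numbers $\mu_1,\dots,\mu_C$ the $K$-th largest is attained only by $\mu_b$. Call slot $t$ *accurate* if $\underline U_i(t)\le\mu_i\le U_i(t)$ for all $i$. If $i\ne b$ is played in an accurate slot, then

$$n_i(t)\le \frac{8\ln t}{(\mu_i-\mu_b)^2}.\tag{2}$$

Indeed, if $\mu_i<\mu_b$, then $i$ has displaced one of the top $K$ channels in Step 1, so $U_i(t)\ge\mu_b$. If $\mu_i>\mu_b$, then some selected channel has value at most $\mu_b$, so $\underline U_i(t)\le\mu_b$.

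## 3. The Interference Threshold

Define

$$\kappa_b=\frac{2\sigma_b}{\theta_b\,(1-e^{-\theta_b^2/4})},\qquad \kappa^*=\min_{2\le b\le F}\kappa_b.\tag{3}$$

The formula has an informal explanation. Suppose the user has settled on channel $b$ and has seen only zeros on a better channel. It returns to that channel near the times $t_n=e^{n\theta_b^2/2}$. The exact slot depends on the total reward of $b$, which fluctuates over a range $2\sigma_b\varphi(t_n)$. Blocking both channels lowers this total by $\theta_b$ per slot relative to its trend. A window of $2\sigma_b\varphi(t_n)/\theta_b$ slots therefore both provokes the return and spoils it. Summing the geometric series of window lengths gives $\kappa_b$. The main work is to show that no schedule does better.

### 3.1. Interference below the Threshold

**Theorem 1:** Under the assumptions of Section 2, let SL(1) face any schedule of rate $\kappa<\kappa^*$. Then almost surely $R_1(T)=O(\ln T)$, and

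$$\limsup_{T\to\infty}\frac{n_i(T)}{\ln T}\le\frac{2}{(\theta_1-\theta_i)^2}\qquad(2\le i\le F).$$

Proof: see the Appendix.

The leading constant on the free channels does not depend on the schedule. By conditioning, the theorem also covers random schedules that are independent of the rewards.

**Corollary 1:** In the network of [1], suppose that the availabilities are distinct and lie in $(0,1)$, and that the free channels have distinct mean rewards. Suppose also that, as in Algorithm 1 of [1], users record their sensed rewards regardless of collisions within their own class. Then the rank-one best-effort user has regret $O(\ln T)$ almost surely.

Proof: On a channel chosen by a real-time user, a best-effort user observes zero whatever the availability is. We may therefore let the real-time users read an independent copy of the availabilities without changing the law of the observations. Their choices then form an independent schedule.

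By the law of the iterated logarithm, almost surely all late slots are accurate for the real-time users. By (2), each of them leaves its target in only $O(\ln t)$ of the first $t$ slots. Their targets are thus reserved channels, the rate is zero, and Theorem 1 applies. ∎

### 3.2. Interference at the Threshold

**Theorem 2:** Under the assumptions of Section 2, let $1\le K<b\le F$ and $\delta>0$. There is a schedule of rate exactly $\kappa_b$, blocking no free channels other than $K,\dots,b$, such that with probability at least $1-\delta$:

1. every play of channels $K,\dots,b-1$ by SL(K) is blocked;
2. SL(K) plays channel $b$ in all but $O(\ln T)$ of the first $T$ slots.

Proof: see the Appendix.

With $b=K+1$, the schedule uses only two free channels.

**Corollary 2:** SL(1) has $\mathrm E[R_1(T)]=o(T)$ for every schedule of rate at most $\kappa$ if and only if $\kappa<\kappa^*$. The same equivalence holds for almost-sure logarithmic regret.

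Proof: If $\kappa<\kappa^*$, apply Theorem 1 and bounded convergence to $R_1(T)/T$. Otherwise, apply Theorem 2 with $K=1$ and a minimizer $b$ in (3). It gives $\liminf \mathrm E[R_1(T)]/T\ge1-\delta$. ∎

The threshold is a limitation of the policy rather than of the model. Consider this variant of $\varepsilon_n$-greedy [2]. With probability $1/t$, probe a uniformly random channel. Otherwise, play the channel with the $K$-th largest average over probes. If $B(t)=o(t)$, then $\sum_{s\in J,\,s\le t}1/s=o(\ln t)$. Kolmogorov's strong law, with normalization $\ln t$, shows that the probe averages tend to $\theta_i$ on free channels and to zero on reserved ones. The regret is therefore almost surely $O(\ln T)$ for every $K\le F$.

## 4. Numerical Results

The values below are evaluations of (3), not simulations. For the reward $W_i\gamma_i$ with availability $\beta_i$, we have $\sigma_i/\theta_i=\sqrt{2/\beta_i-1}$. In the nine-channel example of [1], channels 5, 3 and 9 are reserved, and the free channels are as follows.

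| Rank $b$ | Label in [1] | $\beta_b$ | $\theta_b$ | $\kappa_b$ |
|---|---|---|---|---|
| 1 | 4 | 0.6 | 0.33 | n/a |
| 2 | 1 | 0.5 | 0.225 | 275 |
| 3 | 7 | 0.4 | 0.14 | 818 |
| 4 | 2 | 0.2 | 0.03 | $2.67\times10^4$ |
| 5 | 6 | 0.03 | 0.0075 | $1.15\times10^6$ |
| 6 | 8 | 0.1 | 0.005 | $1.39\times10^6$ |

Thus $\kappa^*\approx275$ for the rank-one best-effort user.

For Bernoulli rewards, $\kappa_b$ decreases as $\theta_b$ grows, so $\kappa^*=\kappa_2$. For example, $\theta_2=0.8$ gives $\kappa^*\approx6.76$. The threshold never depends on the mean of the best channel.

## 5. Conclusion

For the reward laws of Section 2, we have determined how much oblivious blocking UCB1 tolerates, including the leading constant. The answer has order $\sqrt{T\ln\ln T}$, whereas an attacker who observes the user needs only a logarithmic budget. The protection comes from reward noise, which makes the exploration slots of this deterministic policy hard to predict.

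We have not proved a matching guarantee for $K\ge2$, nor a bound better than $o(T)$ on the expected regret below the threshold. The exact threshold for an interferer limited to one channel per slot is also not determined here.

## Appendix

We let the $k$-th unblocked play of channel $i$ return the $k$-th entry of an i.i.d. sequence, called its *stack*, with partial sums $\Sigma_i(k)$. Given the history before any slot, the unused entries are again i.i.d.

Besides the Berry–Esseen theorem and Doob's maximal inequality, we use two classical facts [13].

- The law of the iterated logarithm (LIL): $\limsup_k|\Sigma_i(k)-k\theta_i|/\varphi(k)=\sigma_i$ almost surely.
- The conditional Borel–Cantelli lemma: if $(\mathcal G_q)$ is a filtration and $A_q\in\mathcal G_{q+1}$, then infinitely many $A_q$ occur almost surely on the event $\sum_q\Pr(A_q\mid\mathcal G_q)=\infty$.

### Proof of Theorem 1

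We first show that the user settles on some channel $b$. If $b\ge2$, nearly every play of a better channel must then fall in a sparse deterministic set $J^*$. Finally, we show that this is impossible when $\kappa<\kappa_b$. In this proof, "index" means upper index.

**Lemma 1:** Almost surely there are a free channel $b$ and an integer $A$ such that, for all large $t$,

$$\begin{gathered}t-n_b(t)\le A\varphi(t),\qquad |S_b(t)-\theta_bt|\le A\varphi(t),\\ n_i(t)\le A\ln t\quad(i>b),\qquad U_b(t)-U_a(t)\le A/n_a(t)\quad(a<b).\end{gathered}\tag{4}$$

Moreover, the second largest index is at most $\theta_b+o(1)$, and $\limsup n_i(t)/\ln t\le2/(\theta_b-\theta_i)^2$ for free $i>b$.

Proof: Constants here may depend on the sample path. A reserved channel has $S_i(t)=O(\ln t)$. If all free channels had $n_i(t)=O(\varphi(t))$, then $U_1(t)\ge c\sqrt{\ln t/\varphi(t)}$ for some $c>0$. Reserved channels would then also be played only $O(\varphi(t))$ times, which is impossible. So let $b$ be the smallest free channel for which $n_b(t)/\varphi(t)$ is unbounded.

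Fix $y\in(0,\theta_b)$ above the means of all free channels $i>b$. When $U_b(s)\ge y$, the strong law shows that a channel $i>b$ can be played only if $n_i(s)=O(\ln s)$. Hence, for some $D$, at most $D\varphi(s)$ of the first $s$ slots have $U_b\ge y$ without $b$ being played. Since $B(s)=O(\varphi(s))$, there is also a $D'$ such that $n_b(s)\ge D'\varphi(s)$ implies $U_b(s)\ge y$ for large $s$.

Choose a large $t$ with $n_b(t)\ge(D+D')\varphi(t)$. Since $\varphi'\to0$, induction on $s\ge t$ gives

$$n_b(s)\ge n_b(t)+(s-t)-D\varphi(s)\ge D'\varphi(s).$$

This proves the first bound in (4), and the LIL gives the second. Consequently

$$U_b(t)=\theta_b+(1+o(1))\sqrt{2\ln t/t}.\tag{5}$$

The claims about $i>b$ follow from (5) and the strong law, using $S_i\le\Sigma_i(n_i)$ for free channels.

Now let $a<b$ and $n=n_a(t)=O(\varphi(t))$. Let $r<t$ be the last slot in which $a$ was played. By (5), $n\to\infty$, so $r\to\infty$. Since $U_a(r)\ge U_b(r)$,

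$$U_a(t)\ge\Big(1-\frac1n\Big)U_b(r)+\frac{\sqrt{2\ln t}-\sqrt{2\ln r}}{\sqrt n}.$$

If $t-r\ge t^{0.8}$, the last term is at least $t^{-0.46}$. This exceeds $U_b(t)-U_b(r)$ by (5).

Suppose instead that $t-r<t^{0.8}$. By Chernoff's bound and Borel–Cantelli, for large $t$ every centered sum of at most $t^{0.8}$ consecutive entries among the first $t$ of a stack is at most $t^{0.41}$. Blocked plays only lower $S_b-\theta_bn_b$. Hence $U_b(t)-U_b(r)\le O(t^{-0.59})=o(1/n)$. In both cases the last bound in (4) follows.

Finally, an unplayed index grows by at most $1/t$ in slot $t$, so the same is true of the second largest index. That index is at most $U_b$ whenever $b$ is played, and $b$ was last played $O(\varphi(t))$ slots ago. ∎

Let $E_b$ be the event that Lemma 1 holds with channel $b$. The theorem holds on $E_1$. We fix $b\ge2$, write $\theta=\theta_b$ and $\sigma=\sigma_b$, and prove that $\Pr(E_b)=0$.

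Choose $\eta\in(0,1)$ with $(1-\eta)(\theta_{b-1}-\eta)>\theta+2\eta$, and put

$$J^*=\{s:\ |J\cap[s,s+l)|>\eta l\text{ for some integer }l\ge1\}\supseteq J.$$

We use the one-sided maximal inequality. For any set $X$ of slots and any $\alpha>0$, at most $|X\cap[1,2t]|/\alpha$ points $s\le t$ satisfy $|X\cap[s,s+l)|>\alpha l$ for some $l\le t$. To see this, cover these points from left to right by disjoint witnessing intervals.

Since $B(2l)<\eta l$ for large $l$, this inequality gives $|J^*\cap[1,t]|=O(\varphi(t))$. Apply it again with $X=J^*$ and $t=2^{q+1}$. For a constant $D_0$ and all large $q$, we obtain a deterministic $s_q\in(2^q,2^{q+1}]$ such that

$$|J^*\cap[s_q,s_q+l)|\le D_0\,l\,\varphi(2^q)/2^q\qquad\text{for all }l\ge1.\tag{6}$$

For $l>2^{q+1}$, this follows directly from $|J^*\cap[1,2l]|=O(\varphi(l))$.

**Lemma 2:** Almost surely on $E_b$, channels $a<b$ are played only finitely often outside $J^*$.

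Proof: Call a large slot $s\notin J^*$ an *opportunity* if some $a<b$ is played in it and the second largest index $y$ is at most $\theta+\eta$. A random walk with positive drift stays nonnegative with positive probability. So, with conditional probability bounded away from zero, the next $k$ entries of the stack of $a$ sum to at least $k(\theta_a-\eta)$ for every $k$.

On this event, suppose that $a$ is played throughout $[s,s+l)$, where $1\le l\le s$. At least $(1-\eta)l$ of these plays are unblocked. With $n=n_a(s)<s$,

$$(n+l)U_a(s+l)\ge ny+(1-\eta)(\theta_a-\eta)l>(n+l)y+\eta l.$$

Thus $U_a(s+l)>y+\eta l/(2s)$, while every other index is at most $y+l/(s\sqrt{2\ln s})$. By induction, $a$ is played throughout $[s,2s]$.

Apply the conditional Borel–Cantelli lemma to successive opportunities, each more than twice the preceding one. Infinitely many opportunities would produce infinitely many such runs, which is impossible on $E_b$. By Lemma 1, every late play of a channel $a<b$ outside $J^*$ is an opportunity on $E_b$. ∎

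The next lemma combines exponential tilting with the ballot inequality (see Takács [12]). Here $\Sigma$ denotes partial sums of i.i.d. rewards of channel $b$.

**Lemma 3:** There are constants $L_0,c>0$ with the following property. Let $m$ be large, $|d|\le m^{0.6}$ and $2(|d|+L_0)/m\le\zeta\le1$. Then the event

$$0\le\Sigma(m)-m\theta-d\le L_0,\qquad \Sigma(m)-\Sigma(m-l)\le l(\theta+\zeta)\quad(1\le l\le m)$$

has probability at least $c\,\zeta\, m^{-1/2}e^{-d^2/(2\sigma^2m)}$.

Proof: Tilt the reward law exponentially so that its mean is $\theta+d/m$. The tilted variances tend to $\sigma^2$ and the third moments stay bounded. By Berry–Esseen, the first condition has tilted probability at least $m^{-1/2}$ if $L_0$ is a large constant. On that condition, the density of the original law with respect to the tilted law is

$$\exp\Big(-\frac{d^2}{2\sigma^2m}+O\Big(\frac{|d|^3}{m^2}+\frac{|d|}{m}\Big)\Big),$$

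and the error term tends to zero.

Now condition on $\Sigma(m)$. As $l$ decreases from $m$ to 1, the averages of the last $l$ entries form a nonnegative martingale. It starts at $\Sigma(m)/m\le\theta+\zeta/2$. By Doob's inequality, it never exceeds $\theta+\zeta$ with probability at least $\zeta/(2\theta+2)$. ∎

Fix an integer $A$. Call a slot $\tau$ *regular* if $b$ is played in it and (4) holds at $t=\tau$. This is determined by the history before $\tau$.

**Lemma 4:** There is a constant $Q$ with the following property for all large $q$. Condition on any history before a regular slot $\tau\in[s_q,s_q+s_q^{2/3}]$. Then, with probability at least $1/\ln\tau$, some channel $a<b$ is played in $[\tau,Q\tau]\setminus J^*$.

Proof: All estimates are uniform over these histories as $q\to\infty$. Fix $\lambda\in(0,1)$ with $\lambda^4\kappa_b>\kappa$.

*Step 1: Nominal return times.* Put $\epsilon=\sqrt{\ln\tau/\tau}$ and $u=U_b(\tau)=\theta+O(\epsilon)$. Every index is at most $u$, so every count is at least $2\ln\tau/u^2$.

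Among the channels better than $b$, let $a$ have the largest count. Write $n=n_a(\tau)$ and $S=S_a(\tau)$. By (4), $n_i(\tau)=O(n)$ for all $i\ne b$. Define

$$w=\sqrt{\frac{2\ln\tau}{n}}\in[\tau^{-1/4},u],\qquad v=\frac{w}{2\ln\tau}.$$

Then $v\to0$, $vw=1/n$ and $\epsilon=o(v/\ln\tau)$.

After $j$ further zeros, the index of $a$ in slot $r$ would be

$$V_j(r)=\frac S{n+j}+\sqrt{\frac{2\ln r}{n+j}}.$$

Let $r_j$ solve $V_j(r_j)=u$, so that $2\ln r_j=(n+j)u^2-2uS+S^2/(n+j)$. Regularity gives $w\le u-S/n\le w+A/n$. Hence, for bounded $j$,

$$0\le\ln\frac{r_0}\tau\le(A+o(1))w,\qquad \ln\frac{r_{j+1}}{r_j}=(1+o(1))\,w\Big(u-\frac w2\Big),\qquad \ln\frac{r_{j+1}}{r_j}\le\frac{u^2}2.\tag{7}$$

For bounded $j\ge1$, put

$$h_j=r_j-\tau,\qquad I_j=\Big[r_j-\frac{h_j}{\ln\tau},\ r_j+\frac{h_j}{\ln\tau}\Big],\qquad\Lambda_j=\lambda\sigma\sqrt{2h_j\ln\ln\tau}.$$

Both $h_j$ and $r_{j+1}-r_j$ have order $\tau w\ge\tau^{3/4}$. The intervals $I_j$ are therefore disjoint, and $\tau-s_q=o(h_j)$. By (6),

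$$|J^*\cap[\tau,\tau+3h_j]|=O\big(h_j\varphi(\tau)/\tau\big)=O\big(\Lambda_j\sqrt{h_j/\tau}\big).\tag{8}$$

*Step 2: Some return is insufficiently covered.* We claim that there is a constant $p$ such that some $j\in[1,2p]$ satisfies

$$\theta\,|J\cap I_j|\le2\lambda\Lambda_j.\tag{9}$$

Since $h_1/\tau=O(w)$, (8) gives (9) with $j=1$ whenever $w\le w_0$, for a small constant $w_0$.

If $w>w_0$, then $\ln(r_{j+1}/r_j)\ge\theta w_0/3$. Choose the constant $p$ so large that $1-e^{-p\theta w_0/3}\ge\lambda^2$ and $1-e^{-p\theta^2/4}\ge\lambda$. Then $h_j\ge\lambda^2r_j$ for $p\le j\le2p$. If (9) failed for all these $j$, the last bound in (7) would give

$$\sum_{j=p}^{2p}|J\cap I_j|\ge(1-o(1))\frac{2\lambda^3\sigma}{\theta}\varphi(r_{2p})\sum_{l=0}^pe^{-l\theta^2/4}\ge(1-o(1))\lambda^4\kappa_b\,\varphi(r_{2p}).$$

All these slots precede $(1+o(1))r_{2p}$, which contradicts (1).

Fix $j$ satisfying (9), and write $V,h,I,\Lambda$ without the subscript. Choose the constant $Q$ so that $\tau+3h\le Q\tau$.

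*Step 3: Many slots are plausible return times.* For $r\in[\tau,\tau+3h]$, define

$$N(r)=n_b(\tau)+r-\tau,\qquad H(r)=N(r)V(r)-\sqrt{2N(r)\ln r}-S_b(\tau).$$

If $b$ were played throughout $[\tau,r)$, then $H(r)$ would be the new reward needed to make $U_b(r)=V(r)$.

On this range, $N(r)=(1+o(1))r$ and $V(s)-V(r)=(1+o(1))v\ln(s/r)$. The square-root term in $H$ has derivative $O(\epsilon)$. Also $V(s)=\theta+o(v)$ for $s\in I$. Therefore, for $s\in I$ and $\tau\le r<s$,

$$\frac{H(s)-H(r)}{s-r}=\theta+v\Big(\frac{r\ln(s/r)}{s-r}+o(1)\Big)\ge\theta+\zeta,\qquad\text{where }\zeta=\frac v{2Q}.\tag{10}$$

When $r\in I$ as well, this slope is $\theta+(1+o(1))v$. From $V(r_j)=U_b(\tau)$ we also get $H(r_j)=\theta h+O(h\epsilon)$.

Let $m(r)$ count the slots of $[\tau,r)$ in which $b$ is unblocked, and put $d(r)=H(r)-\theta m(r)$. By (8) and (10), for slots in $I$,

$$d(r)=(1+o(1))v(r-r_j)+O(h\epsilon),$$

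$$d(r+1)-d(r)=(1+o(1))v+\theta\,\mathbf 1\{b\text{ is blocked in }r\}.$$

Since $v\sqrt h\ge\tau^{1/8-o(1)}$, we have $\Lambda=o(vh/\ln\tau)$. Thus $d$ increases across $I$ from below $-\Lambda$ to above $\Lambda$. By (9), blocking contributes at most $2\lambda\Lambda$ to this increase. Hence

$$|\{s\in I:\ |d(s)|\le\Lambda\}|\ge(1-\lambda)\Lambda/v.\tag{11}$$

*Step 4: The other channels.* Let $\rho$ be the slot of the $(j+1)$-th play of $a$ after $\tau$, with $\rho=\infty$ if there is none. For a constant $k\ge2p$, let $\Omega_0$ be the event that the next $k$ entries of every stack except that of $b$ are zero. Its probability is a positive constant.

Work on $\Omega_0$, and let $\tau\le r\le\min(\rho,\tau+3h)$. Then

$$U_a(r)\ge V(r)\ge V(\tau)=u-O(1/n),$$

and $U_a(r)=V(r)$ if $r=\rho$.

Consider a channel $i\notin\{a,b\}$ that had count $n_i$ at $\tau$ and has since been played $k$ times. Since $\ln(r/\tau)=O(w)$ and $n_i=O(n)$, its index is at most

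$$\sqrt{\frac{n_i}{n_i+k}}\,\big(u+O(1/n_i)\big)\le u-\frac{ku/3-O(1)}{n_i}.$$

The implied constants do not depend on $k$. For a large constant $k$, this index is below $U_a(r)$, so $i$ is not played again. Thus at most $k'=Ck$ slots of $[\tau,r)$ go to channels other than $b$.

Let $\Sigma$ denote the partial sums of the entries of the stack of $b$ unused at $\tau$. Let $Y(r)=S_b(r)-S_b(\tau)$. Rewards are nonnegative, so

$$\Sigma\big((m(r)-k')^+\big)\le Y(r)\le\Sigma(m(r)).\tag{12}$$

Since $0\le N(r)-n_b(r)\le k'$, there is a constant $L_1$ such that

$$\begin{aligned}Y(r)\ge H(r)+L_1&\ \Longrightarrow\ U_b(r)>V(r),\\ Y(r)\le H(r)-L_1&\ \Longrightarrow\ U_b(r)<V(r).\end{aligned}\tag{13}$$

*Step 5: A return outside $J^*$.* Put $L=\lceil(2L_1+L_0)/\theta\rceil+k'+1$. Call a slot $s$ *admissible* if $|d(s)|\le\Lambda$ and $s,\dots,s+L$ all lie in $I\setminus J^*$. By (8), the second requirement removes only $O(\Lambda)$ of the slots counted in (11). As $v\to0$, we can choose at least $c_1\Lambda/v$ admissible slots spaced more than $L$ apart, for a constant $c_1>0$.

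For each chosen $s$, let $m=m(s)-k'=(1+o(1))h$. Let $\Omega_s$ be the intersection of $\Omega_0$ with the following events:

- $H(s)+L_1\le\Sigma(m)\le H(s)+L_1+L_0$;
- $\Sigma(m)-\Sigma(m-l)\le l(\theta+\zeta)$ for all $1\le l\le m$;
- $\Sigma(m+k'+L)=\Sigma(m)$.

Lemma 3 applies to the first two with $d=d(s)+O(1)$, since $\Lambda=o(vh)$. The third event and $\Omega_0$ are independent of these and of each other, and both have constant probability. Therefore

$$\Pr(\Omega_s)\ge v\,h^{-1/2}(\ln\tau)^{-\lambda^2-o(1)}.$$

We claim that $s<\rho\le s+L$ on $\Omega_s$. If $\rho\le s$, then (12) and (10) give

$$Y(\rho)\ge\Sigma(m)-(s-\rho)(\theta+\zeta)\ge H(\rho)+L_1.$$

By (13), $U_b(\rho)>V(\rho)=U_a(\rho)$, although $a$ is played in slot $\rho$. This is a contradiction.

If $\rho>s+L$, then every slot $r$ with $s+L-k'-1\le r<s+L$ satisfies

$$Y(r)\le\Sigma(m)\le H(s)+L_1+L_0\le H(r)-L_1.$$

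By (13), $b$ is not played in any of these $k'+1$ slots. This contradicts Step 4, and the claim follows.

The events $\Omega_s$ are thus disjoint, and each implies $\rho\in[\tau,Q\tau]\setminus J^*$. Their total probability is at least

$$c_1\Lambda h^{-1/2}(\ln\tau)^{-\lambda^2-o(1)}\ge1/\ln\tau.\qquad∎$$

To finish the proof of Theorem 1, let $\tau_q$ be the first regular slot in $[s_q,s_q+s_q^{2/3}]$, if one exists. Let $\mathcal G_q$ be the history before $\tau_q$, or through the end of that interval if there is no such slot. Restrict $q$ to multiples of a large integer, so that the intervals $[s_q,2Qs_q]$ are disjoint.

On the event that (4) holds eventually with our fixed $A$, the slot $\tau_q$ exists for all large $q$, and $\sum_q1/\ln\tau_q=\infty$. Lemma 4 and the conditional Borel–Cantelli lemma then give infinitely many plays of channels $a<b$ outside $J^*$. By Lemma 2, this event has probability zero. A union over $A$ gives $\Pr(E_b)=0$. ∎

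### Proof of Theorem 2

Write $\theta=\theta_b$ and $\sigma=\sigma_b$, and call channels $K,\dots,b-1$ *hidden*. By the LIL and Egorov's theorem, there are an event $\Omega$ of probability at least $1-\delta$, a constant $t_0>C$, and a deterministic nondecreasing function $\psi(t)\sim\sigma\varphi(t)$ with the following property. On $\Omega$, for all $t\ge t_0$, $k\le t$ and $i$,

$$|\Sigma_b(k)-k\theta|\le\psi(t),\qquad|\Sigma_i(k)-k\theta_i|\le\sqrt{k\ln t}.\tag{14}$$

*The schedule.* Let $n_0$ be a large integer. No implied constant below depends on it unless stated. Put $t_n=e^{n\theta^2/2}$ and $\bar t_n=t_n+2t_n^{2/3}$. For $n\ge n_0$, define

$$\Psi_n=\psi(\bar t_n)+t_n^{1/4},\qquad\ell_n=\lceil2\Psi_n/\theta\rceil+\lceil t_n^{1/4}\rceil,\qquad Z_n=\sum_{n_0\le k<n}\ell_k,$$

$$H_n(t)=t\sqrt{2\ln t/n}-\theta t-\sqrt{2t\ln t}.$$

Let $x_n$ be the least integer $t\ge t_n$ with $H_n(t)+\theta Z_n\ge-\Psi_n$, and let $P_n=[x_n,x_n+\ell_n)$. The schedule blocks:

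- the reserved channels in every slot;
- the hidden channels in every slot before $P_{n_0}$;
- channels $K,\dots,b$ in every window $P_n$ with $n\ge n_0$.

The quantities $\Psi_n$, $\ell_n$ and $Z_n$ are $O(\varphi(t_n))$. On $[t_{n-1},t_n]$ we have $H_n(t)\le-\sqrt{2t\ln t}$, with equality at $t_n$. On $[t_n,\bar t_n]$ we have $H_n'\ge c/n$ for a constant $c>0$, so $H_n(t_n+t_n^{2/3})>0$. It follows that $P_n\subseteq[t_n,\bar t_n]$, that the windows are disjoint, and that

$$H_n(t)+\theta Z_n<-\Psi_n\qquad\text{for all slots }t_{n-1}\le t<x_n.\tag{15}$$

Since $\ell_n\sim2\sigma\varphi(t_n)/\theta$ and $\varphi(t_{n-1})/\varphi(t_n)\to e^{-\theta^2/4}$, we have $Z_{n+1}\sim\kappa_b\varphi(t_n)$. For $t\in[t_n,t_{n+1})$ we have $B(t)\le Z_{n+1}+x_{n_0}$, while $B(\bar t_n)\ge Z_{n+1}$. The rate is therefore exactly $\kappa_b$.

*The user stays on $b$.* Work on $\Omega$. Let $\rho\le\infty$ be the first slot in which a hidden channel is played unblocked. Set $\mu_i=0$ for hidden and reserved channels, and $\mu_i=\theta_i$ otherwise. Then $\mu_b$ is the $K$-th largest value. We claim that every slot $t_0\le t\le\rho$ is accurate and satisfies

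$$t-n_b(t)=O(\ln t).\tag{16}$$

We argue by induction. Accuracy of the slots in $[t_0,t)$ gives (16) by (2). The accuracy inequalities at $t$ hold for hidden and reserved channels because their sums are zero. By (14), they hold for the other channels $i\ne b$, and also for $b$ when $t\le x_{n_0}$. For later $t$, (16) gives $n_b(t)\ge t/2$, and only $O(\varphi(t))$ plays of $b$ were blocked. Thus, if $n_0$ is large,

$$|S_b-\theta n_b|\le\sqrt{n_b\ln t}+O(\varphi(t))\le\sqrt{2n_b\ln t}.$$

This completes the induction.

Let $z(t)$ count the slots before $t$ in which $b$ is blocked. By (14) and (16), for $t_{n_0}\le t\le\rho$ and every $n\ge n_0$,

$$t\Big(U_b(t)-\sqrt{2\ln t/n}\Big)=\xi(t)-H_n(t)-\theta z(t),\qquad|\xi(t)|\le\psi(t)+O(\ln t).\tag{17}$$

In particular, $|\xi(t)|<\Psi_n$ when $t\le\bar t_n$. If $n_0$ is large, then $U_b(t)$ is close to $\theta$, so $U_b(t)<\theta_i\le U_i(t)$ for all $i<K$.

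*No hidden channel is ever seen.* Suppose that $\rho<\infty$. Then $\rho$ lies between $P_n$ and $P_{n+1}$ for some $n\ge n_0$.

In the last $\lceil t_n^{1/4}\rceil$ slots of $P_n$, we have $z(t)\ge Z_n+2\Psi_n/\theta$. Hence $H_n(t)+\theta z(t)\ge\Psi_n$, and (17) gives $U_b(t)<\sqrt{2\ln t/n}$. By (16), channel $b$ is played in one of these slots, and the selected set in that slot is $\{1,\dots,K-1,b\}$. Every hidden channel $a$ therefore has $\sqrt{2\ln t/n_a(t)}\le U_b(t)$. So $n_a(t)\ge n+1$.

At slot $\rho$ we have $z(\rho)=Z_{n+1}$. Applying (15) and (17) with $n+1$ gives

$$U_b(\rho)>\sqrt{\frac{2\ln\rho}{n+1}}\ge U_a(\rho)\qquad\text{for every hidden }a.$$

The $K$ channels $1,\dots,K-1,b$ all have larger upper indices than every hidden channel. No hidden channel is selected in slot $\rho$, which is a contradiction.

Hence $\rho=\infty$ on $\Omega$, and (16) holds for all large $t$. ∎
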